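# Tight Dimension Dependence of Regret Bounds for GP-UCB and Bayesian Optimization under Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Bayesian optimization of a function drawn from a Matérn Gaussian process on $[0,1]^d$, with fixed smoothness $\nu>2$ and growing dimension $d$. GP-UCB is known to have $\tilde O(\sqrt T)$ regret, with an unspecified dependence on $d$. We show that the best constant in a $\sqrt T\ln T$ bound for GP-UCB is $d^{d/(4\nu)}e^{O(d)}$, and that the best constant over all algorithms is $(\ln d/\ln\ln d)^{d/(4\nu)}e^{O(d)}$. Both results consist of a high-probability lower bound and a matching upper bound. Thus every algorithm needs superexponentially many rounds before its average regret vanishes, and GP-UCB needs more than any fixed power of the optimal number. The lower bounds come from isolating a high-frequency component of the prior that a limited number of adaptive queries leaves almost untouched.

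## 1 Introduction

We consider Bayesian optimization (BO) of a sample path of a known Gaussian process (GP). Iwazaki [1] proved that the GP-UCB algorithm of Srinivas et al. [2] has $\tilde O(\sqrt T)$ regret with high probability for Matérn kernels with $2\nu+d\le\nu^2$. Takeno and Iwazaki [3] extended this to every $\nu>2$.

These results remove the dimension from the exponent of $T$ and move it into the hidden factors. Iwazaki points out that his theorem claims no improvement when $d$ and $T$ grow together, and that his squared exponential bound can be superlinear already at $d=\Theta(\ln T)$. It has remained unclear how much of this cost is due to the proof, how much to GP-UCB, and how much to the problem. We answer this for Matérn kernels in terms of two horizons,
$$
T_{\rm opt}=\Big(\frac{\ln d}{\ln\ln d}\Big)^{d/(2\nu)},\qquad T_{\rm ucb}=d^{\,d/(2\nu)}.
$$

**Contribution.** Below, $c$ and $C$ are constants independent of $d$ and $T$.

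- Every algorithm has diverging average regret for $T\le c^dT_{\rm opt}$, even without noise. In particular, the regret itself is superlinear when $d=\Theta(\ln T)$.
- GP-UCB preceded by one screening step has regret at most $C^dT_{\rm opt}+Cd^{3/2}\sqrt T\ln T$. We also find the optimal average regret at shorter horizons, including its leading constant.
- Standard GP-UCB has regret at most $C^dT_{\rm ucb}+Cd^{3/2}\sqrt T\ln T$, and diverging average regret for $T\le c^dT_{\rm ucb}$. Even with nearly the narrowest valid confidence bounds, GP-UCB needs $c^dT_{\rm opt}^2$ rounds.

### 1.1 Related Work

The closest upper bounds are those of [1, 3]. Scarlett [4] proved an $\Omega(\sqrt T)$ Bayesian lower bound for $d=1$. Grünewälder et al. [5] and Wüthrich et al. [6] gave Bayesian simple regret lower bounds for specially chosen priors. In the frequentist setting, lower bounds are known for all algorithms [7, 8] and for GP-UCB with polynomially growing optimism [9]. They concern worst-case functions as $T$ grows.

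In growing dimension, there are results on the extremes of isotropic fields [10], on the cost of approximating tensor product fields [11], and on optimization hardness in spin glass models [12, 13]. To our knowledge, none of these works determines the dimension dependence of regret under a Matérn prior.

Several of our tools are borrowed. The lengthscale mixture form of the Matérn kernel [14] was used in [1] for upper bounds, and we use it for lower bounds. Localizing the information gain to near-optimal sets is the main idea of [1], and our counting of uncertain queries follows the lenient regret analysis of [15]. Variance reduction followed by elimination appears in [16]. We also use planting [17], the second moment method combined with concentration [18], and perturbation of a Gaussian field by an independent copy [19].

## 2 Preliminaries

After rescaling, the domain is $\mathcal X=[0,1]^d$. In round $t$, a possibly randomized learner selects $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$.

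**Assumption 1.** $f\sim\mathcal{GP}(0,k)$, where $k$ is the Matérn kernel with fixed lengthscale $\ell>0$ and fixed smoothness $\nu>2$.

**Assumption 2.** The variables $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, with $\sigma>0$ fixed.

As a function of Euclidean distance, the kernel has the representation [14]
$$
k(\rho)=\mathbb E\,e^{-\Omega^2\rho^2/2},\qquad \Omega^2=\frac{\nu}{\ell^2Z},\qquad Z\sim\mathrm{Gamma}(\nu,1). \tag{1}
$$
It follows that
$$
\mathbb P(\Omega>\omega)\asymp\min\{1,\omega^{-2\nu}\},\qquad 1-k(\rho)\ge c\min\{\rho^2,1\},\qquad k(\rho)\le Ce^{-c\rho}. \tag{2}
$$
We fix $\alpha\in(2,\min\{\nu,3\})$, so that $\mathbb E\,\Omega^{2\alpha}<\infty$. The posterior mean and standard deviation after $t$ rounds are $\mu_t$ and $\sigma_t$, and we write $s_t=\sigma_{t-1}(x_t)$.

**Learner's goal.** With $f^*=\max_{\mathcal X}f$, the performance measure is $R_T=\sum_{t\le T}(f^*-f(x_t))$.

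**Asymptotic conventions.** Throughout, $d$ is sufficiently large and
$$m=\sqrt{d\ln d}.$$
The horizon and the algorithm may depend on $d$. "W.h.p." means with probability tending to one as $d\to\infty$. Positive constants $c,C$ may change between occurrences. They depend on the fixed parameters of a statement, but never on $d$, $T$, or the sample path.

**Probabilistic property of GP sample path.** Let $Q\subset\mathcal X$ be an axis-parallel cube of side $a\in[d^{-1/4},1]$. Let $G_Q$ be its regular grid with $\lceil am\rceil$ points per side, corners included. The mesh lies in $[1/m,2/m]$, so each grid cell has diameter at most one. Define $b_Q>0$ by $|G_Q|=e^{b_Q^2/2}$, and write $G=G_{\mathcal X}$ and $b=b_{\mathcal X}$. Then
$$
\frac m{\sqrt2}\le b_Q\le b,\qquad 1\le\frac bm\le1+\frac{C\ln\ln d}{\ln d},\qquad b^2-b_Q^2\le2d\ln\frac2a. \tag{3}
$$
Put $\rho_0=\ln^2d$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. A volume comparison and (2) therefore give
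$$
|G_Q\cap B|\le(\ln d)^{3d}\ \text{ for every ball }B\text{ of radius }\rho_0,\qquad k(\rho_0)\le d^{-5}. \tag{4}
$$
Let $Q(\Delta)=\{x\in Q:f(x)\ge\max_Qf-\Delta\}$. The next lemma, proved in Appendix B, replaces the non-explicit sample path constants of [1, Lemma 2].

**Lemma 1 (Near-optimal sets).** *The following hold with probability $1-o(1)$, where the $o(1)$ does not depend on $Q$.*

1. *Every grid cell containing a point $x\in Q$ has a vertex $z$ with $f(z)\ge f(x)-Cd/m$.*
2. *$|\max_Qf-b_Q|\le Cd/m$.*
3. *For all $\Delta\ge0$, the set $Q(\Delta)$ is covered by $e^{b\Delta+Cd}$ unit balls.*
4. *For all $\Delta\in(0,d]$ and $\rho\in(0,1]$, the set $Q(\Delta)$ is covered by $J$ balls of radius $\rho$, where $\ln J\le C\Delta m\rho^{-2}\ln^4(d^2/\Delta)$.*

Applying property 2 to $\pm f$ shows that $\|f\|_\infty\le2m$ w.h.p.

**Summary of existing analysis of GP-UCB.** GP-UCB on a compact set $A$ selects $x_t\in\arg\max_A(\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1})$. By default $A=\mathcal X$. For fixed $\delta\in(0,1)$, the schedule of [1, 2] has the form
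$$
\beta_t=2\ln\frac{2\pi^2t^2}{3\delta}+2d\ln(L_dt^2), \tag{5}
$$
where the integer $L_d\ge2$ bounds $\sup_{\mathcal X}\|\nabla f\|_1$ with probability at least $1-\delta/2$. Dudley's bound permits $L_d\le d^{O(1)}$, which we assume.

Suppose that $A$ is determined by past observations. In round $t$, divide $\mathcal X$ into $(L_dt^2)^d$ equal cubes and take one point of $A$ from each cube that meets $A$. As in [2, Theorem 2], a union bound over these points and $x_t$ shows that, with probability at least $1-\delta$, every UCB round satisfies $\max_Af-f(x_t)\le2\beta_t^{1/2}s_t+t^{-2}$. Since $s_t^2\ge\sigma^2/(\sigma^2+t-1)$ and $\beta_t\ge d$, this implies
$$
\max_Af-f(x_t)\le3\beta_t^{1/2}s_t. \tag{6}
$$

## 3 Tight Regret Bounds in Growing Dimension

We begin with the limit that applies to every learner.

**Theorem 2 (Lower bound for all algorithms).** *Under Assumption 1, with the noise of Assumption 2 or with no noise, every algorithm and horizon $T$ satisfy, w.h.p.,*
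$$
\min_{t\le T}\big(f^*-f(x_t)\big)\ge\frac{\ln(T_{\rm opt}/T)-Cd}{\sqrt{d\ln d}}.
$$

The following algorithm attains this limit.

> **Algorithm 1 (Screened GP-UCB).** Input: $N\in(1,T_{\rm opt}]$.
> 1. Set $a=(N/T_{\rm opt})^{1/d}$ and $Q=[0,a]^d$.
> 2. Query a point of largest posterior variance in $Q$, breaking ties deterministically, until that variance is at most $\ln N/(2b_Q^2)$. Let $T_0$ be the number of queries used.
> 3. Keep the points $z\in G_Q$ with $\mu_{T_0}(z)\ge b_Q-(\ln N)/b_Q$. Let $A$ be the union of the cells with a kept vertex, or $Q$ if there is none.
> 4. Continue with GP-UCB on $A$, using (5).

**Theorem 3 (Matching upper bound).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta-o(1)$.*

*(i) With $N=T_{\rm opt}$, Algorithm 1 satisfies $R_T\le C^dT_{\rm opt}+Cd^{3/2}\sqrt T\ln T$ for all $T$.*

*(ii) Fix $\kappa>0$ and let $(\ln d)^{\kappa d}\le T\le T_{\rm opt}$. With $N=c^dT$, Algorithm 1 satisfies*
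$$
\frac{R_T}T\le\frac{\ln(T_{\rm opt}/T)+Cd}{\sqrt{d\ln d}}.
$$

**Theorem 4 (Regret of GP-UCB).** *Suppose Assumptions 1 and 2 hold.*

*(i) With the schedule (5), with probability at least $1-\delta-o(1)$, we have $R_T\le C^dT_{\rm ucb}+Cd^{3/2}\sqrt T\ln T$ for all $T$.*

*(ii) W.h.p.,*
$$
\frac{R_T}T\ge\frac{\ln T-Cd}{2\sqrt{d\ln d}}
$$
*in each of the following cases:*

- *(a) the schedule is (5), and $T\le c^dT_{\rm ucb}$;*
- *(b) $\beta_t\ge(1+\varepsilon)d\ln d$ for all $t$, with $\varepsilon>0$ fixed, and $T\le c^dT_{\rm opt}^2$.*

**Corollary 5 (The hidden constant).** *Let $T_\bullet=T_{\rm ucb}$ for GP-UCB with (5), and let $T_\bullet=T_{\rm opt}$ for Algorithm 1 with $N=T_{\rm opt}$. With probability at least $1-\delta-o(1)$,*
$$
c^d\sqrt{T_\bullet}\le\sup_{T\ge2}\frac{R_T}{\sqrt T\ln T}\le C^d\sqrt{T_\bullet}.
$$
*With the same probability, a given horizon satisfies $R_T/T\ge\sqrt{d/\ln d}$ if $T\le c^dT_\bullet$, and $R_T/T=o(1)$ if $T\ge C^dT_\bullet$. Both lower bounds with $T_{\rm opt}$ hold w.h.p. for every algorithm.*

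We make three remarks. First, solving for $d$ gives the largest dimension in which the average regret vanishes within $T$ rounds:
$$
d\sim\frac{2\nu\ln T}{\ln\ln T}\ \text{ for GP-UCB},\qquad d\sim\frac{2\nu\ln T}{\ln\ln\ln T}\ \text{ for the best algorithm}.
$$
Second, at $T=(\ln d)^{\kappa d}$ with $0<\kappa<1/(2\nu)$, the optimal average regret is $\big(\frac1{2\nu}-\kappa+o(1)\big)\sqrt{d/\ln d}\,\ln\ln d$.

Third, the first UCB score is the constant $\beta_1^{1/2}$. By Lemma 1, it dominates $f$ only if $\beta_1\ge(1-o(1))d\ln d$. Up to the factor $1+\varepsilon$, case (b) therefore covers every nondecreasing schedule that gives valid upper confidence bounds.

### 3.1 Intuitive Explanation of our Analysis

This subsection is heuristic. About $T=\omega^d$ queries resolve the components of (1) with $\Omega\le\omega$. They leave a variance $\eta^2\approx\omega^{-2\nu}$ over most of the cube. The function has about $e^{m\Delta}$ peaks within $\Delta$ of its maximum. A learner that cannot distinguish these peaks must inspect them separately, which becomes affordable when $m\Delta\approx\ln T$.

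At the maximizer, the unresolved component supplies its proportional share $\eta^2m$ of the height. The true ambiguity is thus $\Delta\approx\eta^2m$, and solving $\eta^2m^2\approx\ln T$ gives $T_{\rm opt}$.

GP-UCB instead keeps exploring every peak within $\Delta\approx\beta_T^{1/2}\eta$ of the top. This margin is linear in $\eta$, although the true ambiguity is quadratic. Solving $m\beta_T^{1/2}\eta\approx\ln T$ gives $T_{\rm opt}^2$ when $\beta_T\approx m^2$, and $T_{\rm ucb}$ when $\beta_T\approx d\ln T$.

### 3.2 Proof of Theorem 2

For an integer $\omega\ge1$, write $f=g+h$, where $g$ and $h$ are independent GPs whose kernels are the parts $\{\Omega\le\omega\}$ and $\{\Omega>\omega\}$ of (1). With $\eta^2=\mathbb P(\Omega>\omega)$, we have
$$
0\le k_g\le k,\qquad 0\le k_h(\rho)\le\eta^2e^{-\omega^2\rho^2/2},\qquad k_h(0)=\eta^2.
$$
Divide $\mathcal X$ into $\omega^d$ closed cubes of side $1/\omega$, called *blocks*. Let $\Phi_h$ be a feature map of $k_h$. For a finite sequence $X$, let $V(z;X)$ be the squared norm of the projection of $\Phi_h(z)$ onto $\mathrm{span}\{\Phi_h(x):x\in X\}$. This is the variance of $h(z)$ explained by exact observations of $h$ on $X$.

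The lemmas in the rest of this section are proved in Appendix A.

**Lemma 6 (Few queries reveal little of $h$).** *Take finitely many points $z_j$ with weights $w_j\ge0$, each assigned to a block containing it. If every block receives weight at most $\theta$, then every sequence $X$ satisfies*
$$
\sum_jw_jV(z_j;X)\le5^d\eta^2\theta\,|X|.
$$
*Moreover, the posterior variance of $f(z)$ after querying $X$ is at least $\eta^2-V(z;X)$.*

Choose $\omega=\lfloor c_0T_{\rm opt}^{1/d}\rfloor\le\ln d$. By (2) and (3), a sufficiently small constant $c_0$ ensures
$$
\Gamma:=b^2\eta^2\ge64\,d\ln\ln d.
$$
Set $\Lambda=\ln(\omega^d/T)-5d$, so that $\ln(T_{\rm opt}/T)-Cd\le\Lambda\le d\ln\ln d$. We may assume $\Lambda>0$, since otherwise the theorem is trivial. Define
$$
u=b-\frac\Lambda b,\qquad u_g=b-\frac{3\Gamma}{4b}.
$$
Give the learner $g$ and all noise variables in advance. After each query, let it also query every vertex of a cell of $G$ containing that query. The enlarged sequence $X$ has length $(2^d+1)T\le3^dT$. We show that w.h.p. no $z\in G\cap X$ has $f(z)\ge u$.

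**Points with $g(z)>u_g$.** For each $z\in G$,
$$
\mathbb P\big(g(z)>u_g,\ f(z)\ge u\big)\le\mathbb E\,e^{\frac b4(g(z)-u_g)+\frac{3b}4(f(z)-u)}=e^{-b^2/2-\Gamma/32+3\Lambda/4}.
$$
Since $|G|=e^{b^2/2}$, w.h.p. there is no such point at all.

**Points with $g(z)\le u_g$.** Define weights on $G$ by
$$
w(z)=\mathbf 1\{g(z)\le u_g\}\,e^{bg(z)-b^2+\Gamma/2}.
$$
The inequality $\mathbf 1\{f\ge u\}\le e^{b(f-u)}$ gives
$$
\mathbf 1\{g(z)\le u_g,\ f(z)\ge u\}\le e^{\Lambda}\,w(z)\,e^{bh(z)-\Gamma/2}. \tag{7}
$$
The next two lemmas control the two random factors.

**Lemma 7 (The weights are spread out).** *W.h.p., every block $B$ satisfies $\sum_{z\in G\cap B}w(z)\le(3/\omega)^d$.*

**Lemma 8 (Change of measure).** *For every $z\in G$,*
$$
\mathbb E\big[\mathbf 1\{z\in X\}e^{bh(z)-\Gamma/2}\mid g\big]\le e^db^2\,\mathbb E[V(z;X)\mid g]+e^{-d^2/3}.
$$

Condition on a $g$ for which the event of Lemma 7 holds. The total weight is then at most $3^d$. Sum (7) over $G\cap X$ and apply Lemmas 8 and 6. The probability of querying a grid point with $g(z)\le u_g$ and $f(z)\ge u$ is at most
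$$
e^\Lambda\Big(e^db^2\,5^d(3/\omega)^d\,3^dT+3^de^{-d^2/3}\Big)=b^2(45/e^4)^d+o(1)=o(1).
$$

By properties 1 and 2 of Lemma 1, w.h.p. every original query now satisfies $f(x_t)\le u+Cd/m$, while $f^*\ge b-Cd/m$. Its regret is at least $\Lambda/b-Cd/m$. By (3) and $\Lambda\le d\ln\ln d$, this is at least $(\Lambda-Cd)/m$. ∎

### 3.3 Proof of Theorem 3

We first count uncertain queries, with explicit dependence on $d$.

**Lemma 9 (Number of uncertain queries).** *For any query sequence and $s\in(0,1]$, at most $CDs^{-2}\ln(2/s)$ rounds have $x_t\in B$ and $s_t>s$, where*

1. *$D=C^d$ if $B$ is a ball of radius $\sqrt d\,s^{1/\nu}$;*
2. *$D=C^d(1+as^{-1/\nu})^d$ if $B$ is a cube of side $a$;*
3. *$D=d^2$ if $B$ is a ball of radius $cs^{1/\alpha}$.*

*In particular, a unit ball receives at most $C^d$ queries with $s_t>1/d$.*

The next lemma shows that only the rounds with $s_t>1/d$ can cause a superexponential cost.

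**Lemma 10 (General regret bound).** *There is a constant $K$ with the following property. Suppose that the event of Lemma 1 holds for $Q$. Let $\mathcal T$ be a set of rounds in which $x_t\in Q(3\beta_t^{1/2}s_t)$, with $\beta_t$ given by (5). Put $n^*=|\{t\in\mathcal T:t\le d^{Kd},\ s_t>1/d\}|$. Then, for all $T$,*
$$
\sum_{t\in\mathcal T,\ t\le T}\big(\max_Qf-f(x_t)\big)\le d^2n^*+C^d+Cd^{3/2}\sqrt T\ln T.
$$

**Lemma 11 (Screening).** *Fix $\kappa'>0$ and let $(\ln d)^{\kappa'd}\le N\le T_{\rm opt}$. Then $T_0\le C^dN$. W.h.p., the set $A$ is covered by $e^dN$ unit balls and contains a maximizer of $f$ over $Q$.*

Work on the events of (6), Lemma 1, and Lemma 11. Lemma 10 applies to the rounds after $T_0$, and $n^*\le C^dN$ by Lemma 9. Each earlier round costs at most $4m$. Hence
$$
R_T\le T\big(f^*-\max_Qf\big)+C^dN+Cd^{3/2}\sqrt T\ln T. \tag{8}
$$
If $N=T_{\rm opt}$, then $Q=\mathcal X$, which proves (i).

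For (ii), use $\kappa'=\kappa/2$ and choose $c$ in $N=c^dT$ so small that the last two terms of (8) are $o(T)$. Since $a^2\ge1/\ln d$, we have $b_Q\ge m$. Lemma 1 and (3) give
$$
f^*-\max_Qf\le\frac{b^2-b_Q^2}{2m}+\frac{Cd}m\le\frac{d\ln(1/a)+Cd}{m}\le\frac{\ln(T_{\rm opt}/T)+Cd}{m}.\qquad∎
$$

### 3.4 Proof of Theorem 4

Property 3 of Lemma 1 and Lemma 9 imply that, w.h.p., for all $\Delta\ge0$,
$$
\big|\{t:s_t>1/d,\ f^*-f(x_t)\le\Delta\}\big|\le e^{b\Delta+C_1d}. \tag{9}
$$

**Upper bound.** By (6) and Lemma 10, it suffices to show $n^*\le C^dT_{\rm ucb}$. For $t\le d^{Kd}$ we have $\beta_t^{1/2}\le Cm\sqrt d$. Thus, if $c_1$ is small, every such round with $s_t\le c_1/\sqrt d$ has regret at most $m^2/(2\nu b)$. By (9), at most $C^dT_{\rm ucb}$ of these rounds have $s_t>1/d$. By item 2 of Lemma 9, the rounds with $s_t>c_1/\sqrt d$ also number at most $C^dT_{\rm ucb}$. This proves (i).

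**Lower bound.** We may assume $\ln T\ge2d$. In both cases $T\le T_{\rm ucb}$. Use the decomposition of Section 3.2 with $\omega=\lceil6T^{1/d}\rceil$. Then
$$
\omega\le d^{1/4},\qquad d\ln(2\omega)\le3\ln T,\qquad \eta\ge cT^{-\nu/d}\ge c/\sqrt d.
$$
Call a block *good* if the event of Lemma 1 holds for it. By Markov's inequality, w.h.p. at least half of the blocks are good. By Lemma 1 and (3), each good block $B$ contains a point $z_B\in G_B$ with
$$
f(z_B)\ge b_B-Cd/m\ge f^*-C(\ln T)/m.
$$
Apply Lemma 6 with unit weights on these points, of which there are at least $6^dT/2$. For each $t\le T$, one of them has explained variance at most $2(5/6)^d\eta^2$. That point satisfies $\sigma_{t-1}(z_B)\ge\eta/2$.

The block grids together have at most $(2m)^d$ points. Set $\zeta^2=2\ln(T(2m)^d)+2d$. With probability at least $1-2e^{-d}$, the inequality $|f-\mu_{t-1}|\le\zeta\sigma_{t-1}$ holds at all these points and at $x_t$, for every $t\le T$.

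Consider $\sqrt T\le t\le T$. In case (a), $\beta_t\ge2d\ln T\ge4d^2$ and $\zeta=O(m)$. In case (b), $\zeta=(1+o(1))m$. So $\zeta\le(1-c)\beta_t^{1/2}$ in both cases. Comparing the UCB scores of $x_t$ and $z_B$ gives
$$
f^*+2\beta_t^{1/2}s_t\ \ge\ f(z_B)+c\beta_t^{1/2}\sigma_{t-1}(z_B)\ \ge\ f^*-\frac{C\ln T}m+c\beta_t^{1/2}T^{-\nu/d}.
$$
Therefore $s_t\ge cT^{-\nu/d}>1/d$, provided that
$$
T^{\nu/d}\ln T\le c_2\,m\beta_t^{1/2} \tag{10}
$$
for a small constant $c_2$. We check (10), writing $c_3$ for the constant in the range of $T$.

- In case (a), $T^{\nu/d}\le c_3^\nu\sqrt d$ and $\ln T\le m^2$. The left side of (10) is at most $c_3^\nu m\sqrt{d\ln T}\le c_3^\nu m\beta_t^{1/2}$.
- In case (b), $T^{\nu/d}\le c_3^\nu\ln d/\ln\ln d$ and $\ln T\le d\ln\ln d$. The left side is at most $c_3^\nu m^2\le c_3^\nu m\beta_t^{1/2}$.

Thus (10) holds when $c_3$ is small. Finally, take $\Delta=(\ln T-(C_1+1)d)/b$, which we may assume is positive. By (9), all but $\sqrt T+e^{-d}T=o(T)$ rounds have regret above $\Delta$. Since $b=(1+o(1))m$, this proves (ii). ∎

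### 3.5 Proof of Corollary 5

Theorem 2 gives $R_T/T\ge d/m$ for $T\le c^dT_{\rm opt}$. For GP-UCB, Theorem 4(ii) gives the same bound from there up to $c^dT_{\rm ucb}$, because $(\ln T)/d\to\infty$ in that range. Taking $T=\lfloor c^dT_\bullet\rfloor$ bounds the supremum from below.

The upper bounds follow from Theorems 3(i) and 4(i), together with $R_T\le4mT$ and $\min\{4mT,C^dT_\bullet\}\le\sqrt{4mT\,C^dT_\bullet}$. ∎

## 4 Discussions

- **Comparison with the classical analysis.** Apply Lemma 6 to the block centers with $\omega=\lceil6T^{1/d}\rceil$. Any $T$ queries leave a point of variance at least $cT^{-2\nu/d}$, so the maximum information gain satisfies $\gamma_T\ge cT^{1-2\nu/d}$. The bound $\sqrt{T\beta_T\gamma_T}$ of [2] is therefore at least $cT$ for $e^d\le T\le T_{\rm ucb}^2$. Localization in the manner of [1] shortens this horizon to $T_{\rm ucb}e^{O(d)}$, and no analysis can shorten it further.
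- **Precision.** The thresholds are determined up to factors $e^{O(d)}$. The results are asymptotic and give no numerical guarantee in moderate dimension.
- **Other schedules.** We do not prove that any GP-UCB schedule attains $T_{\rm opt}^2$. For $\beta_t$ below $d\ln d$, only Theorem 2 applies.
- **Scope.** We keep $\nu$ and $\ell$ fixed, so our results concern the bound of [1] in the range $\nu>2$ established in [3]. We make no claim when these parameters grow with $d$.

## 5 Conclusion

Under a Matérn prior, the dimension can be removed from the exponent of $T$ only at a superexponential price. We determined that price for GP-UCB and for the best algorithm. In both cases it can be confined to an additive term, leaving a polynomial coefficient on $\sqrt T\ln T$. GP-UCB pays far more than necessary, and one screening step removes the excess.

## A Proofs in Section 3

### A.1 Proof of Lemma 6

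Let $\Pi$ be the projection that defines $V$, and let $S=\sum_jw_j\Phi_h(z_j)\Phi_h(z_j)^\top$. Then
$$
\sum_jw_jV(z_j;X)=\operatorname{tr}(\Pi S)\le|X|\,\|S\|_{\rm op}.
$$
The nonzero eigenvalues of $S$ are eigenvalues of the nonnegative matrix $(k_h(z_i,z_j)w_j)_{ij}$, so they are bounded by its largest row sum. If the indices of two blocks differ by $n$ in some coordinate, their points differ by at least $(|n|-1)_+/\omega$ in that coordinate. Each row sum is therefore at most
$$
\eta^2\theta\Big(\sum_{n\in\mathbb Z}e^{-(|n|-1)_+^2/2}\Big)^d\le5^d\eta^2\theta.
$$
For the last claim, revealing $g$ and the noise can only lower the posterior variance. The variance that then remains is $\eta^2-V(z;X)$. ∎

### A.2 Proof of Lemma 7

The truncation gives $w(z)\le e^{-\Gamma/4}\le(\ln d)^{-16d}$. By (4), every ball of radius $\rho_0$ has weight at most $\theta_0=(\ln d)^{-13d}$, for every realization of $g$.

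Without the truncation, $w(z)$ would have mean $1/|G|$. If $j\le d$ grid points are pairwise more than $\rho_0$ apart, the Gaussian moment generating function and (4) give
$$
\mathbb E\prod_{i=1}^jw(z_i)\le|G|^{-j}e^{d^2b^2k(\rho_0)}\le e\,|G|^{-j}.
$$

Fix a block $B$ and let $w(B)$ be its weight. It contains a fraction at most $p=(2/\omega)^d$ of $G$. Expand $w(B)^d$ as a sum over $d$-tuples. Reading a tuple from left to right, call an entry a *leader* if it is more than $\rho_0$ from all earlier leaders. Once the positions and values of the leaders are fixed, each other entry lies in a union of at most $d$ balls of radius $\rho_0$. Hence
$$
\mathbb E\,w(B)^d\le\sum_{j=1}^d\binom dj e\,p^j(d\theta_0)^{d-j}\le e(p+d\theta_0)^d\le e(2p)^d.
$$
Markov's inequality gives $\mathbb P(w(B)>2dp)\le e\,d^{-d}$. There are at most $(\ln d)^d$ blocks, and $2dp\le(3/\omega)^d$. A union bound completes the proof. ∎

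### A.3 Proof of Lemma 8

Let $T'=|X|$. Let $\mathcal F_t$ be generated by $g$, all noise, the learner's randomness, and the values of $h$ at the first $t$ points of $X$. Let $V_t$ be the explained variance of $h(z)$ for these $t$ points, with $V_0=0$. It is nondecreasing. It depends only on the query locations, so it is $\mathcal F_{t-1}$-measurable.

Given $\mathcal F_t$, the variable $h(z)$ is Gaussian with some mean $H_t$ and variance $\eta^2-V_t$. Thus, for each $\lambda$,
$$
M_t(\lambda)=\mathbb E\big[e^{\lambda h(z)-\lambda^2\eta^2/2}\mid\mathcal F_t\big]=e^{\lambda H_t-\lambda^2V_t/2}
$$
is a martingale starting at one.

Let $\tau$ be the last $t\le T'$ with $V_t\le b^{-2}$. It is a stopping time, because $\{\tau\le t\}=\{V_{t+1}>b^{-2}\}\in\mathcal F_t$ for $t<T'$. If $z\in X$, then $V_{T'}=\eta^2>b^{-2}$, so $\tau<T'$. With $M=M_\tau(b)$, the left side of the lemma is therefore at most
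$$
\mathbb E[\mathbf 1\{\tau<T'\}M\mid g]\le e^d\,\mathbb P(V_{T'}>b^{-2}\mid g)+e^{-d^2}\,\mathbb E[M^{d+1}\mid g],
$$
where we split according to whether $M\le e^d$.

Markov's inequality bounds the first term as claimed. For the second, $b^2V_\tau\le1$ gives
$$
M^{d+1}\le M_\tau\big((d+1)b\big)\,e^{d(d+1)/2}.
$$
By optional stopping, the second term is at most $e^{-d^2+d(d+1)/2}\le e^{-d^2/3}$. ∎

### A.4 Proof of Lemma 9

Let $\xi\sim\mathcal N(0,I_d)$ be independent of $\Omega$. Then $\Phi(x)=e^{i\Omega\langle\xi,x\rangle}$ is a feature map of $k$ in complex $L^2$, viewed as a real Hilbert space. Translations act by isometries, so we may center any ball at the origin.

**From approximation to counting.** Suppose that all of $\Phi(B)$ lies within $s/2$ of a subspace of dimension at most $D$. Take $n$ rounds with $x_t\in B$ and $s_t>s$, and let $\mathbf K$ be their Gram matrix. Discarding the other observations increases posterior variances, so
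$$
\ln\det(I+\sigma^{-2}\mathbf K)\ge n\ln(1+s^2/\sigma^2).
$$
Orthogonal projection splits $\mathbf K$ into two positive semidefinite matrices. One has rank at most $D$ and trace at most $n$, and the other has trace at most $ns^2/4$. Subadditivity of $\ln\det(I+\cdot)$ and Jensen's inequality give
$$
n\ln\Big(1+\frac{s^2}{\sigma^2}\Big)\le D\ln\Big(1+\frac n{D\sigma^2}\Big)+n\ln\Big(1+\frac{s^2}{4\sigma^2}\Big).
$$
Hence $n/D\le Cs^{-2}\ln(1+n/(D\sigma^2))$. Using $\ln(1+v)\le\sqrt v$ gives $n/D\le Cs^{-4}$. Substituting this back yields $n\le CDs^{-2}\ln(2/s)$.

**Items 1 and 2.** Let $\|x\|\le\rho$, let $j\ge2\nu$ be an integer, and put $\omega^2=j/(2e\rho^2)$. Approximate $\Phi(x)$ by its Taylor polynomial of degree $j-1$ on $\{\Omega\le\omega\}$, and by zero elsewhere. As $x$ varies, these approximants lie in a space of dimension at most $\binom{j+d}{d}\le2^{j+d}$.

Given $\Omega$, the mean square Taylor remainder is at most
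$$
\frac{(\Omega\rho)^{2j}(2j-1)!!}{(j!)^2}\le\frac{(2\Omega^2\rho^2)^j}{j!}\le(\Omega/\omega)^{2j}.
$$
By (2), the total squared error is at most
$$
\mathbb E\min\{1,(\Omega/\omega)^{2j}\}\le C\omega^{-2\nu}\int_0^1v^{-\nu/j}\,dv\le C(\rho^2/j)^\nu.
$$
For $\rho=\sqrt d\,s^{1/\nu}$ and $j$ a sufficiently large constant multiple of $d$, this is at most $s^2/4$. That proves item 1. Item 2 follows by covering the cube with cubes of side $s^{1/\nu}$.

**Item 3.** We have $|e^{iv}-1-iv+v^2/2|\le|v|^\alpha$ for real $v$. The quadratic Taylor polynomial of $\Phi$ therefore has error at most $C\|x\|^\alpha$. It takes values in a space of dimension at most $\binom{d+2}2\le d^2$. ∎

### A.5 Proof of Lemma 10

If $T<d$, the sum is at most $3T\beta_T^{1/2}\le C^d$. Assume $T\ge d$, so that $\beta_T\le Cd\ln T$. Set
$$
\vartheta=\tfrac12-\tfrac1\alpha>0,\qquad \underline s=(d\beta_T)^{-1/\vartheta}.
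$$
Let *bin $s$* consist of the rounds $t\in\mathcal T$ with $t\le T$ and $s<s_t\le2s$. Its queries lie in $Q(\Delta)$ for $\Delta=6\beta_T^{1/2}s$. If $s\le1/d$ and $\Delta\le d$, property 4 of Lemma 1 covers them by $J$ balls of any given radius $\rho\le1$, where
$$
\ln J\le C\beta_T^{1/2}m\,s\rho^{-2}\ln^4(1/s). \tag{11}
$$

**Rounds with $s_t\le\underline s$.** Use the bins $s=2^{-j}\underline s$ for $j\ge1$, with $\rho=cs^{1/\alpha}$. Since
$$
s^{2\vartheta}\ln^4(1/s)\le Cs^\vartheta\le\frac C{d\beta_T},
$$
inequality (11) gives $\ln J<\ln2$, so $J=1$. By item 3 of Lemma 9, bin $s$ has at most $Cd^2s^{-2}\ln(2/s)$ rounds.

Put $\bar s=d\sqrt{(\ln T)/T}$. The bins with $s\ge\bar s$ contribute at most $Cd^2(\ln T)/\bar s$ to $\sum s_t$. The other bins contribute at most $2T\bar s$. Multiplying by $3\beta_T^{1/2}$ bounds the regret of these rounds by $Cd^{3/2}\sqrt T\ln T$.

**Remaining rounds when $T>d^{Kd}$.** Here $d\le\ln T$. By item 2 of Lemma 9, the rounds with $s_t>\underline s$ number at most $(d\beta_T)^{Cd}\le(\ln T)^{C'd}$, with $C'$ independent of $K\ge1$. Also $\ln T/\ln\ln T\ge Kd/2$. Choosing $K\ge4C'$ makes this count at most $\sqrt T$. These rounds cost at most $3\sqrt{\beta_TT}$, which is within the claimed bound.

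**Remaining rounds when $T\le d^{Kd}$.** Here $\beta_T^{1/2}\le d\ln d$, so each round costs at most $d^2$. The rounds with $s_t>1/d$ cost at most $d^2n^*$.

The rounds with $\underline s<s_t\le1/d$ lie in $O(\ln d)$ dyadic bins with $d^{-C}\le s\le1/(2d)$. For each bin, take $\rho=\sqrt{ds}\le\min\{1,\sqrt d\,s^{1/\nu}\}$. Then (11) gives $\ln J\le C\sqrt d\ln^6d\le d$. By item 1 of Lemma 9, these bins contain at most $C^d$ rounds in total. ∎

### A.6 Proof of Lemma 11

Let $s^2=\ln N/(2b_Q^2)$, so that $c\ln\ln d/\ln d\le s^2\le1$. Every query in step 2 has $s_t>s$, and $as^{-1/\nu}\le CN^{1/d}$. Item 2 of Lemma 9 gives $T_0\le C^dN$.

These queries are deterministic. Hence, for each $z\in G_Q$, the variables $\mu=\mu_{T_0}(z)$ and $f(z)-\mu$ are independent centered Gaussians. Their variances are $1-v$ and $v$, for some $v\le s^2$.

The probability of keeping $z$ is at most $Ne^{-b_Q^2}\,\mathbb Ee^{b_Q\mu}\le N/|G_Q|$. So w.h.p. at most $e^dN$ points are kept. The unit balls around them cover all cells with a kept vertex.

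By Lemma 1, w.h.p. a cell containing a maximizer has a vertex with $f(z)\ge u_1:=b_Q-Cd/b_Q$. Let $u_2=b_Q-(\ln N)/b_Q$ be the screening threshold. For fixed $z$,
$$
\mathbb P(f(z)\ge u_1,\ \mu<u_2)\le\mathbb E\,e^{2b_Q(f(z)-u_1)-b_Q(\mu-u_2)}=\frac{e^{3b_Q^2v/2+2Cd}}{N\,|G_Q|}\le\frac{e^{2Cd}}{N^{1/4}|G_Q|}.
$$
The sum over $G_Q$ tends to zero because $(\ln N)/d\to\infty$. Thus w.h.p. that vertex is kept. ∎

## B Proof of the Sample Path Properties in Lemma 1

We use three standard facts [20]. Let $Y$ be a continuous centered Gaussian process on a compact set, with variance at most $v$ and covering numbers $\mathcal N(u)$ in its canonical metric.

- **Dudley's bound:** $\mathbb E\sup Y\le C\int_0^\infty\sqrt{\ln\mathcal N(u)}\,du$.
- **Sudakov's bound:** if there are $J$ points at mutual distance at least $u$, then $\mathbb E\sup Y\ge cu\sqrt{\ln J}$.
- **Concentration:** $\mathbb P(|\sup Y-\mathbb E\sup Y|>u)\le2e^{-u^2/(2v)}$.

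**Property 1.** Since $\nu>2$, the paths of $f$ are $C^2$. Consider $Y(x,v)=v^\top\nabla^2f(x)v$ for $x\in\mathcal X$ and $\|v\|=1$. Its feature vector is $-\Omega^2\langle\xi,v\rangle^2\Phi(x)$, in the notation of Appendix A.4. Since $\mathbb E\,\Omega^{2\alpha}<\infty$, its variance is at most $C$ and its canonical metric is at most $C(\|v-v'\|+\|x-x'\|^{\alpha-2})$. Thus $\ln\mathcal N(u)\le Cd\ln(Cd/u)$ for $u$ up to the diameter, which is bounded. Dudley's bound and concentration give $\sup_x\|\nabla^2f(x)\|_{\rm op}\le Cm$ w.h.p.

Round the coordinates of $x$ independently to obtain a random vertex $z$ of its cell with mean $x$. Then $\mathbb E_z\|z-x\|^2\le d/m^2$. Taylor's theorem gives $\mathbb E_zf(z)\ge f(x)-Cd/m$, so some vertex satisfies this inequality.

**Property 2, upper bound.** The sum $\sum_{z\in G_Q}e^{b_Qf(z)}$ has mean $e^{b_Q^2}$, so w.h.p. it is at most $e^{b_Q^2+d}$. On that event, for every real $\Delta$,
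$$
|\{z\in G_Q:f(z)\ge b_Q-\Delta\}|\le e^{b_Q\Delta+d}. \tag{12}
$$
In particular, $\max_{G_Q}f\le b_Q+d/b_Q$. Property 1 then gives $\max_Qf\le b_Q+Cd/m$.

**Property 2, lower bound.** Let $u=b_Q-C_2d/m\in[m/2,2m]$, and let $W$ count the grid points with $f(z)\ge u$. Writing $k=k(z,z')$, Gaussian tail bounds give
$$
\mathbb P(f(z)\ge u)\ge\frac{e^{-u^2/2}}d,\qquad \mathbb P(f(z)\ge u,\ f(z')\ge u)\le e^{-u^2/(1+k)}.
$$
Therefore
$$
\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\frac{d^2}{|G_Q|}\max_z\sum_{z'\in G_Q}e^{u^2k/(1+k)}.
$$
Put $\rho=\|z-z'\|$. By (2), $k/(1+k)\le\frac12-c\min\{\rho^2,1\}$. Split the inner sum into three ranges.

- The range $\rho\le1$ contributes at most $e^{u^2/2}\big(\sum_{j\in\mathbb Z}e^{-cj^2/4}\big)^d\le C^de^{u^2/2}$.
- The range $1<\rho\le\rho_0$ contributes at most $(\ln d)^{3d}e^{u^2/2-cu^2}\le e^{u^2/2}$, by (4).
- The range $\rho>\rho_0$ contributes at most $e|G_Q|$, again by (4).

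Here $C$ does not depend on $C_2$, while $e^{u^2/2}/|G_Q|\le e^{-C_2d/2}$. For large $C_2$, the moment ratio is at most $4d^2$. The Cauchy–Schwarz inequality gives $\mathbb P(\max_Qf\ge u)\ge1/(4d^2)$. Concentration then implies $\mathbb E\max_Qf\ge u-C\sqrt{\ln d}$. Applying concentration once more gives $\max_Qf\ge u-d/m$ w.h.p.

**Property 3.** By properties 1 and 2, every point of $Q(\Delta)$ is within distance one of a grid point with $f(z)\ge b_Q-\Delta-Cd/m$. Apply (12).

**Property 4.** Put $M=\mathbb E\max_Qf$. Property 2 and concentration give $0<M\le3m$. Let $f'$ be an independent copy of $f$, and define $U(\Delta)=\mathbb E[\max_{Q(\Delta)}f'\mid f]$. For $\lambda>0$, the process $f+\lambda f'$ has the law of $\sqrt{1+\lambda^2}\,f$. Hence
$$
\Big(1+\frac{\lambda^2}2\Big)M\ge\mathbb E\max_Q(f+\lambda f')\ge M-\Delta+\lambda\,\mathbb EU(\Delta).
$$
Optimizing over $\lambda$ gives $\mathbb EU(\Delta)\le\sqrt{2\Delta M}$.

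For $\Delta_j=2^{-j}d$ with $j\ge0$, Markov's inequality yields
$$
\mathbb P\Big(U(\Delta_j)>\sqrt{\Delta_jm}\,\ln^2(d^2/\Delta_j)\Big)\le\frac C{(\ln d+j)^2}.
$$
These probabilities sum to $O(1/\ln d)$. Since $U$ is nondecreasing, w.h.p.
$$
U(\Delta)\le\sqrt{2\Delta m}\,\ln^2(d^2/\Delta)\qquad\text{for all }\Delta\in(0,d].
$$

Take a maximal $\rho$-separated subset of $Q(\Delta)$, of size $J$. The balls of radius $\rho$ around its points cover $Q(\Delta)$. By (2), these points are $c\rho$-separated in the canonical metric of $f'$. Sudakov's bound gives $c\rho\sqrt{\ln J}\le U(\Delta)$, which proves property 4. ∎
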